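# Multi-Fidelity Stochastic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding an ε-optimal action at one state of a discounted Markov Decision Process (MDP), with $K\ge2$ actions and a countable state space of any size, when $M$ simulators of increasing cost are available. The optimal action values of simulator $m$ are uniformly within a known bound $\xi_m$ of the true ones, up to an unknown additive constant. Let $\beta$ be the minimax exponent of planning with one exact simulator, which we prove to exist. Whenever $\xi_{m-1}/\epsilon$ exceeds a constant, every correct planner needs, in the worst case,
$$\epsilon^{-2}\,(\xi_{m-1}/\epsilon)^{\beta-2}$$
calls to fidelities $m$ and above. A single planner meets all these bounds at once. Both statements hold at fixed confidence, up to an arbitrarily small change of $\beta$ and to factors that depend only on that change, on $K$ and on the discount. No relationship between costs and biases is assumed. In particular, if a simulator of bias $\xi$ costs $\xi^{-\alpha}$ per call, the minimax cost is $\epsilon^{-\max\{\beta,\,2+\alpha\}+o(1)}$, whereas planning on a single adequate simulator costs $\epsilon^{-\beta-\alpha+o(1)}$.

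## 1 Introduction

Simulators can often be made cheaper by making them less accurate. Poiani, Metelli and Restelli [1] formalized this trade-off for best-arm identification (BAI): separating two arms with gap $\Delta$ takes about $\Delta^{-2}$ samples from a fidelity whose bias is a fraction of $\Delta$. Their main application is stochastic planning. However, they treat the search below the root as a black box, and note that their analysis does not cover multi-fidelity planning itself.

Planning raises a question that bandits do not. A planner compares actions throughout a search tree, at many levels of precision, and the errors of these comparisons propagate through nested maxima and expectations. The safe choice is to run the whole search on a simulator of bias $O(\epsilon)$. This multiplies the size of the search by the price of an accurate call. How much of the search really needs an accurate simulator?

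**Contributions.** We answer this question in the minimax sense, for every number of actions $K\geq 2$, every discount in $(0,1)$ and every sequence of costs and biases.

- In Section 3, we lower bound the number of calls to fidelities $m$ and above. The proof reduces exact planning to multi-fidelity planning.
- In Section 4, we introduce Iterative Residual Planning (IRP), which matches these bounds for all $m$ simultaneously, up to an arbitrarily small loss in the exponent. When accuracy has a polynomial price, the optimal cost exponent is the larger of two simpler ones: that of planning with a perfect unit-cost simulator, and that of a multi-fidelity bandit.
- In Section 5, we give a gap-dependent guarantee for exact identification of the best action.

Our results are expressed through the exponent $\beta$ of the exact-simulator problem, whose value we neither compute nor need. The lower bound does not track the dependence on the confidence level.

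## 2 Preliminaries

**Multi-fidelity MDPs.** Fix a countable state space $\mathcal Y$, actions $[K]$ with $K\ge2$, a discount $\eta\in(0,1)$ and an initial state $y_0$. Let $H:=1/(1-\eta)$. A call to simulator $m\in[M]$ at $(y,a)$ returns an independent reward and next state $(r,y')\in[0,1]\times\mathcal Y$, drawn from $P_m(\cdot|y,a)$. It costs $\lambda_m$, where $0<\lambda_1\le\dots\le\lambda_M$. Calls are allowed at $y_0$ and at previously returned states.

Each simulator defines an MDP with optimal value functions $Q_m$ and $V_m$. The true ones are $Q:=Q_M$ and $V:=V_M$. The planner knows numbers $\xi_0:=H>\xi_1>\dots>\xi_M=0$ such that, for some unknown constants $o_m$,
$$|Q_m(y,a)-Q(y,a)-o_m|\le\xi_m\qquad\text{for all }(y,a)\text{ and }m\in[M].\tag{1}$$
With $o_m=0$, this is the maximum-bias condition of [1], imposed at every state. With $o_m$ free, it is their weaker order-aware condition, with bias variation at most $2\xi_m$. We do not require the transition kernels of different simulators to be close or coupled.

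Let $\epsilon\in(0,H)$ and $\delta\in(0,0.15]$. A planner is *$(\epsilon,\delta)$-correct* if, on every instance satisfying (1), it stops almost surely and returns, with probability at least $1-\delta$, an action $a$ with $\Delta_a:=V(y_0)-Q(y_0,a)\le\epsilon$. If it makes $T_m$ calls to simulator $m$, its cost is $\sum_m\lambda_mT_m$. We write $\mathcal C^*(\epsilon,\delta)$ for the infimum, over correct planners, of the worst-case expected cost.

**The planning exponent.** Let $N(\theta)$ be the smallest $n$ such that some algorithm, using at most $n$ calls to an exact simulator, estimates $V(y_0)$ within $\theta$ with probability at least $3/4$ on every MDP. We take its output to lie in $[0,H]$. Sparse sampling [2] shows that $N(\theta)<\infty$. Define
$$\beta=\beta(K,\eta):=\liminf_{\theta\to0}\frac{\log N(\theta)}{\log(1/\theta)} .$$
Two standard examples give
$$\beta\ge\max\{2,\ \log K/\log(1/\eta)\}.$$
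They are the estimation of a Bernoulli mean and the search for one rewarding leaf in a $K$-ary tree [2]. Theorem 2 shows that $\beta$ is finite and that the lower limit is a limit.

Constants $c,C>0$ may change between occurrences. They depend only on $K$, $\eta$ and the exponents in the statement, and never on $M$, $\xi$, $\lambda$, $\epsilon$ or $\delta$.

## 3 Cost Complexity Lower Bound

**Theorem 1.** *For every $b\in(0,\beta)$ there are $c,C>0$ with the following property. If $\xi_{m-1}\ge C\epsilon$, then every $(\epsilon,\delta)$-correct planner satisfies, on some instance,*
$$\mathbb E\Big[\sum_{m'\ge m}T_{m'}\Big]\ \ge\ \frac{c}{\epsilon^{2}}\Big(\frac{\xi_{m-1}}{\epsilon}\Big)^{b-2}.$$
*The instance has finitely many states and zero offsets. Its transitions are known and common to all simulators.*

The bound holds even if the fidelities below $m$ are free. With $\xi=\xi_{m-1}$, it is the product of $(\xi/\epsilon)^b$, the size of a search at relative accuracy $\epsilon/\xi$, and $\xi^{-2}$, the number of samples that resolve a gap $\xi$.

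To obtain this product, we hide each reward of an arbitrary MDP in a small bandit with gap of order $\xi$, which the low fidelities cannot see. The difficulty is that a planner may pull very many of these bandits a few times each. We therefore give each gap a random sign. The maximum over actions still reflects the hidden reward, but each pull can now be simulated exactly while consulting that reward only with probability $O(\xi^2)$. The proof is in Appendix B.

## 4 Iterative Residual Planning

### 4.1 Algorithm

Fix a reference state $y^\circ$, and let $\bar V(y):=V(y)-V(y^\circ)$. Working with differences removes the offsets. For each integer $j$, IRP builds a randomized estimator $E_j(y)$ of $\bar V(y)$ with error $\epsilon_j:=H2^{-j}$. For $j\le0$ we set $E_j\equiv0$. For $j\ge1$, the only simulator that $E_j$ calls directly is
$$m(j):=\min\{m\in[M]:\xi_m\le\epsilon_j/4\}.$$

The estimator $E_j$ refines $E_k$, where $k=j-d$ and $d$ is a constant. It uses $E_k$ to reshape the rewards. Up to a constant, the optimal value of the reshaped MDP is the bias of $E_k$, which has size $O(\epsilon_k)$. Thus the reshaped MDP has to be solved only to *constant* relative accuracy.

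The reshaped reward is sampled by a multilevel sum. Let $n_0:=4^{\max\{k,0\}}$ and $n_i:=\min\{i,k-i+1\}^4\,4^{k-i}$ for $1\le i\le k$. From independent calls to simulator $m(j)$ at $(y,a)$, collect rewards $r_t$ and next states $y_{i,t}$, and set
$$X(y,a):=\frac1{n_0}\sum_{t=1}^{n_0}r_t+\eta\sum_{i=1}^{k}\frac1{n_i}\sum_{t=1}^{n_i}\big(E_i(y_{i,t})-E_{i-1}(y_{i,t})\big)-E_k(y).\tag{2}$$
Every occurrence of an estimator denotes a fresh run. The constants $d,u,\theta,R,n^*$ are fixed in Appendix C. The subroutine BASE is an algorithm attaining $N(\theta)$.

> **Algorithm 1: the estimator $E_j(y)$, for $j\ge1$.**
>
> 1. Set $k\leftarrow j-d$ and $D\leftarrow u\epsilon_k$.
> 2. For each action $a$, take the median of $R$ copies of $X(y^\circ,a)$. Let $\hat g$ be the largest of these medians.
> 3. Define the *residual MDP*. A call at $(x,a)$ draws $X(x,a)$ and clips it to $[\hat g-D,\hat g+D]$, obtaining $\tilde X$. It returns the reward $(\tilde X-\hat g+D)/(2D)$ and a fresh next state from simulator $m(j)$.
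> 4. For $x\in\{y,y^\circ\}$, let $\hat v(x)$ be the median of $R$ runs of BASE on the residual MDP from $x$. Let $\hat\Phi(x)$ be the mean of $n^*$ runs of $E_k(x)$.
> 5. Return $2D\big(\hat v(y)-\hat v(y^\circ)\big)+\hat\Phi(y)-\hat\Phi(y^\circ)$.

To select an action, IRP takes $y^\circ=y_0$. For each $a$, it adds a state $\bar y_a$ at which, in every simulator, all actions behave as $a$ does at $y_0$. This preserves (1), and $\bar V(\bar y_a)=-\Delta_a$. Let $L$ be the first index with $\epsilon_L\le\epsilon/4$. IRP returns the action maximizing the median of $\lceil8\log(K/\delta)\rceil$ runs of $E_L(\bar y_a)$.

### 4.2 Theoretical Analysis

**Theorem 2.** *The exponent $\beta$ is finite, and $N(\theta)=\theta^{-\beta+o(1)}$. For every $b>\beta$, the constants of IRP can be chosen so that it is $(\epsilon,\delta)$-correct and, surely and for all $m\in[M]$,*
$$T_m\ \le\ \frac{C}{\epsilon^{2}}\Big(\frac{\xi_{m-1}}{\epsilon}\Big)^{b-2}\log\frac1\delta .$$
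*Moreover, $T_m=0$ whenever $\xi_{m-1}\le\epsilon/32$.*

IRP never uses the costs, so the same allocation serves every cost sequence. It needs BASE only at one constant accuracy. For $b$ close to $\beta$, the existence of a suitable BASE follows from the definition of $\beta$. Taking sparse sampling as BASE gives a fully explicit algorithm, for a larger finite $b$.

To state the resulting cost complexity, define, for $0<\epsilon<H$,
$$\Psi_b(\epsilon):=\max_{m\in[M]:\ \xi_{m-1}>\epsilon}\ \frac{\lambda_m}{\xi_{m-1}^2}\Big(\frac{\xi_{m-1}}{\epsilon}\Big)^{b}.$$

**Theorem 3.** *Let $0<b_-<\beta<b_+$. There are $c,C>0$ such that, for all costs and biases and all $\epsilon<H/C$,*
$$c\,\Psi_{b_-}(C\epsilon)\ \le\ \mathcal C^*(\epsilon,\delta)\ \le\ C\,\Psi_{b_+}(\epsilon/32)\log\frac1\delta .$$

**Corollary 1.** *Fix $\alpha\ge0$ and $\delta$. Let $\lambda_m=2^{\alpha m}$, let $\xi_m=2^{-m}$ for $1\le m<M$, and suppose $2^{-M}\le\epsilon/64$. Then, as $\epsilon\to0$,*
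$$\mathcal C^*(\epsilon,\delta)=\epsilon^{-\max\{\beta,\,2+\alpha\}+o(1)}.$$
*If $\alpha>\beta-2$, then $\mathcal C^*(\epsilon,\delta)=\Theta(\epsilon^{-2-\alpha})$.*

When $\alpha>\beta-2$, infinite-horizon planning costs only a constant factor more than a multi-fidelity bandit. When $\alpha\le\beta-2$, the price of accuracy does not affect the exponent at all. This second case holds whenever $K\eta^{2+\alpha}\ge1$. For instance, with the values $K=14$ and $\eta=0.8$ used in [1], it covers every $\alpha\le9.8$.

By comparison, running an optimal exact-simulator planner on a fidelity of bias $\Theta(\epsilon)$ has exponent $\beta+\alpha$. Using several fidelities lowers the exponent by exactly $\min\{\alpha,\beta-2\}$.

## 5 Exact Identification

Combining the estimators $E_j$ with successive elimination [3] gives a planning counterpart of the gap-dependent bound in [1].

**Theorem 4.** *For every $b>\beta$, there is an algorithm with the following guarantee. If the optimal action at $y_0$ is unique, then, with probability at least $1-\delta$, the algorithm returns it at cost at most*
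$$C\sum_{a:\,\Delta_a>0}\Psi_b(\Delta_a/64)\,\log\frac{\log(4H/\Delta_a)}{\delta}.$$

## 6 Related Works

**Multi-fidelity learning.** Multi-fidelity bandits were introduced for regret minimization in [4]. Fixed-confidence identification was studied in [1, 5], and its asymptotically optimal cost was determined in [6]. Cutler, Walsh and How [7] learn with a chain of simulators whose optimal action values are related. Their guarantees scale with the complexity of learning a model, such as the number of states. Chen and Chen [8] study two fidelities in finite minimax trees. We know of no earlier characterization of the cost of multi-fidelity planning that is independent of the state space.

**Planning with one simulator.** Sparse sampling [2] is quasi-polynomial in $1/\epsilon$. The bounds for TrailBlazer [9] depend on the number of successors or on a problem-dependent quantity. Beck et al. [10] obtain polynomial complexity on general state spaces, so polynomial solvability is not our contribution. Belomestny [11] proves minimax bounds under Lipschitz assumptions. For nested expectations of fixed depth, see [12], and [13] for approximate sampling with coupled levels.

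**Techniques.** IRP combines potential-based shaping [14], recentering around a previous value estimate as in variance-reduced value iteration [15], and multilevel Monte Carlo [16]. Its distinctive step is to give the clipped residual problem to an arbitrary planner, with an arbitrarily small loss in the exponent. The lazy simulation in our lower bound follows an idea from composition theorems in randomized query complexity [17, 18].

## 7 Conclusions

At the level of exponents, multi-fidelity planning is governed by one number inherited from exact planning, together with the bandit cost $\lambda_m/\xi_{m-1}^2$ of each fidelity. The constants of IRP are large, and we make no claim about its practical performance. We leave open whether the slack in the exponent can be reduced to logarithmic factors, and whether the factor $\log(1/\delta)$ is necessary at every fidelity.

## A Notation

| Symbol | Meaning |
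|---|---|
| $K,\ \eta,\ H$ | Number of actions, discount, $1/(1-\eta)$ |
| $\lambda_m,\ \xi_m,\ T_m$ | Cost, bias bound and number of calls for simulator $m$ |
| $N(\theta),\ \beta$ | Exact-simulator complexity and its exponent |
| $\bar V$ | Value relative to the reference state $y^\circ$ |
| $E_j,\ \epsilon_j,\ m(j)$ | Estimator, accuracy and fidelity of level $j$ |
| $X(y,a)$ | Sample of the reshaped reward |
| $\Vert Z\Vert_q$ | $(\mathbb E\lvert Z\rvert^q)^{1/q}$ |

We use two standard facts.

**(F1)** If $R$ independent estimates each lie in a given interval with probability at least $3/4$, their median lies in it with probability at least $1-e^{-R/8}$. This follows from Hoeffding's inequality, and also applies to majority votes.

**(F2)** For $q\ge2$ there is $C_q\ge1$ such that the mean $\bar Z$ of $n$ independent copies of $Z$ satisfies $\|\bar Z-\mathbb EZ\|_q\le C_q\|Z\|_q/\sqrt n$. This follows from the Marcinkiewicz–Zygmund inequality.

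## B Lower Bound

We first describe the bandit that hides one bit $B$. Fix $\zeta\in(0,1/2]$. Let $p_0$ be the law of an infinite sequence of independent uniform signs. Let $p_1$ be the law obtained by drawing a uniform sign $\sigma$, and then independent signs of mean $\sigma\zeta$.

**Lemma 1 (Lazy simulation).** *There is an online procedure that generates a sequence with law exactly $p_B$, for both $B\in\{0,1\}$. As long as it has not read $B$, it decides at each step whether to read it by a fresh coin of success probability at most $\zeta^2$.*

*Proof.* Let $\omega:=\sqrt{1-\zeta^2}$. For $x\in\{-1,1\}^n$, the AM–GM inequality gives
$$p_1(x)=2^{-n}\cdot\frac12\Big(\prod_t(1+\zeta x_t)+\prod_t(1-\zeta x_t)\Big)\ge(\omega/2)^n .$$
The same bound holds for $p_0$. Hence $f_B(x):=p_B(x)-(\omega/2)^n$ is nonnegative and vanishes on the empty sequence. Furthermore,
$$f_B(x,+1)+f_B(x,-1)=f_B(x)+(1-\omega)(\omega/2)^n>0.\tag{3}$$

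The procedure starts *closed*. At a step that begins closed, with probability $\omega$ it stays closed and outputs a uniform sign. Otherwise it reads $B$ and becomes *open* forever. At every open step, including the opening one, it extends the current sequence $x$ by a sign $z$ with probability proportional to $f_B(x,z)$.

By induction on $n$, the probability of producing $x$ and being closed is $(\omega/2)^n$, and that of producing $x$ and being open is $f_B(x)$. Indeed, the right side of (3) is the probability of producing $x$ and taking the next step open. The two probabilities sum to $p_B(x)$. Finally, $1-\omega\le\zeta^2$. ∎

Now fix $m$ and an $(\epsilon,\delta)$-correct planner. Let $T$ be the supremum of $\mathbb E[\sum_{m'\ge m}T_{m'}]$ over instances of the kind described in Theorem 1. We may assume $T<\infty$. Set $\zeta:=\xi_{m-1}/(2H)$.

**Lemma 2 (Comparison test).** *Let $\theta\in(0,1/2]$ and $\ell:=\lceil H\log(8H/\theta)\rceil$, and suppose*
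$$\epsilon\le\eta^2\zeta\theta/(16\ell).\tag{4}$$
*Given an exact simulator $P$ of any MDP and a threshold $x\in[0,H]$, there is a test that makes at most $\ell\zeta^2T$ calls in expectation. Whenever $|V(y_0)-x|>\theta/2$, it returns the sign of $V(y_0)-x$ with probability at least $0.8$.*

*Proof.* We construct a random finite multi-fidelity instance, compute its value, and simulate the planner on it.

*Construction.* Let $J$ be a large integer. The nodes are the sequences $w=(a_1,j_1,\dots,a_h,j_h)$ with $a_t\in[K]$, $j_t\in[J]$ and depth $0\le h<\ell$. At a node $w$ of depth $h$, action $a$ gives reward zero and draws $j$ uniformly from $[J]$. With probability $1/(\ell-h)$ it leads to a bandit state $z(w,a,j)$. Otherwise it leads to the node $(w,a,j)$.

We attach hidden variables to this tree. Set $y(\varnothing):=y_0$. Recursively, and with independent draws for different triples, let
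$$\big(r(w,a,j),\,y(w,a,j)\big)\sim P(\cdot\,|\,y(w),a).$$
For each triple, also draw a Bernoulli variable $B$ of mean $r(w,a,j)$ and an independent uniform sign $\sigma$. At $z(w,a,j)$, action 1 gives a Bernoulli reward of mean $(1+\zeta B\sigma)/2$, and the other actions give reward $1/2$. All actions then lead to an absorbing state with zero rewards.

Simulators $m'\ge m$ are exact. Simulators $m'<m$ replace each Bernoulli reward with a fair one. A trajectory contains at most one such reward, so (1) holds with zero offsets and bias at most $\zeta/2\le\xi_{m'}$.

*Value.* Let $G(w,a,j):=\mathbf 1\{B=1,\sigma=1\}$. The value of $z(w,a,j)$ is $(1+\zeta G)/2$, and $\mathbb E[2G\,|\,r]=r$. Define $S:=0$ at depth $\ell$ and
$$S(w):=\max_a\frac1J\sum_{j=1}^J\big(2G(w,a,j)+\eta S(w,a,j)\big).$$
Backward induction shows that a node $w$ of depth $h$ has optimal value
$$c_h+\frac{\eta\zeta}{4(\ell-h)}S(w),\qquad c_h:=\frac{1}{2(\ell-h)}\sum_{t=1}^{\ell-h}\eta^t\le\frac12 .\tag{5}$$

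Let $V^{(n)}$ be the optimal $n$-step value of the given MDP. Let $e_h$ be the largest value of $\mathbb E|S(w)-V^{(\ell-h)}(y(w))|$ at depth $h$. Given $y(w)$, the variables $2G(w,a,j)+\eta V^{(\ell-h-1)}(y(w,a,j))$ are independent over $j$ and lie in $[0,H+2]$. Their mean is the $(\ell-h)$-step value of action $a$. Bounding the maximum of the errors by their sum gives
$$e_h\le K\big((H+2)J^{-1/2}+e_{h+1}\big),\qquad e_\ell=0 .$$
Also, $|V^{(\ell)}-V|\le H\eta^\ell\le\theta/8$. We can therefore choose $J$, independently of the given MDP, so that
$$\mathbb P\big(|S(\varnothing)-V(y_0)|\le\theta/4\big)\ge0.95.\tag{6}$$

*Test.* Add a new initial state with zero rewards. Its action 1 leads to $\varnothing$. Its other actions lead to a state that pays $c_0+\eta\zeta x/(4\ell)$ once and then moves to the absorbing state. This reward is in $[0,1]$ because $\ell\ge H$. By (5), the advantage of action 1 over the others is
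$$\eta^2\zeta\,(S(\varnothing)-x)/(4\ell).$$
Suppose $|V(y_0)-x|>\theta/2$. On the event in (6), this advantage has the sign of $V(y_0)-x$, and its magnitude exceeds $\epsilon$ by (4). The test answers "positive" if and only if the planner returns action 1. It errs with probability at most $0.05+\delta\le0.2$.

*Simulation.* The state labels, transitions and low-fidelity rewards do not depend on the hidden variables, so they require no calls to $P$. Given all the bits $B$, the high-fidelity reward sequences of action 1 at different bandit states are independent. After identifying $\{0,1\}$ with $\{-1,1\}$, each has law $p_B$. We generate them with independent copies of the procedure in Lemma 1. The planner's observations then have exactly the right law.

A bit $B$ is needed only when its procedure opens. At that time, we draw the hidden variables on its path from the root that have not yet been drawn. This takes at most $\ell$ calls to $P$. Each call to a fidelity $m'\geq m$ causes an opening with conditional probability at most $\zeta^2$. The expected number of calls to $P$ is thus at most $\ell\zeta^2T$. ∎

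**Proof of Theorem 1.** Under (4), perform $n:=\lceil\log_2(H/\theta)\rceil$ steps of bisection on $[0,H]$. Decide each step by a majority of $\lceil8\log(8n)\rceil$ independent comparison tests. By (F1), with probability at least $7/8$, the value $V(y_0)$ stays within $\theta/2$ of the current interval throughout. The final midpoint is then within $\theta$ of $V(y_0)$.

The expected number of calls to $P$ is at most $C\log^3(1/\theta)\zeta^2T$. Abort if the number of calls would exceed eight times this bound. By Markov's inequality, the success probability remains at least $3/4$. Hence
$$N(\theta)\le C\log^3(1/\theta)\,\zeta^2\,T.\tag{7}$$

Let $z:=\zeta/\epsilon$ and $\theta:=(\log z)^2/z$. Since $\ell=O(\log z)$, condition (4) holds for all sufficiently large $z$. Fix $b_1\in(b,\beta)$. By the definition of $\beta$, we have $N(\theta)\ge\theta^{-b_1}$ for all sufficiently large $z$. Then (7) gives $T\ge\zeta^{-2}z^b$ once $z$ exceeds a constant. Some instance attains at least $T/2$, and substituting $\zeta=\xi_{m-1}/(2H)$ gives the claim. ∎

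## C Upper Bound

### C.1 Proof of Theorem 2

Fix a moment order $q\ge2$ and an integer $d\ge1$, both to be chosen at the end. Set $s:=2^d$, $\kappa:=12C_q$, and
$$u:=16+4\kappa+2(16Hs\kappa^q)^{1/(q-1)},\qquad\theta:=\frac1{32us},$$
$$R:=\big\lceil8\log\big((K+2)(24Hus)^q\big)\big\rceil,\qquad n^*:=\lceil(16C_qs)^2\rceil .$$
We prove by induction on $j$ that
$$\|E_j(y)-\bar V(y)\|_q\le\epsilon_j\qquad\text{for every }y.\tag{8}$$
This holds for $j\le0$ because $|\bar V|\le H$.

In Lemmas 3–5, fix $j\ge1$ and assume (8) at all lower levels. Write $k=j-d$ and $m=m(j)$, so that $\epsilon_k=s\epsilon_j$. Define the deterministic functions
$$\Phi(y):=\mathbb E[E_k(y)],\qquad A(y,a):=\mathbb E_{P_m(\cdot|y,a)}[r+\eta\Phi(y')]-\Phi(y).$$

**Lemma 3 (Residual samples).** *For all $(y,a)$, we have $\mathbb E[X(y,a)]=A(y,a)$ and $\|X(y,a)-A(y,a)\|_q\le\kappa\epsilon_k$.*

*Proof.* The expectations in (2) telescope, which gives the first claim. By (F2), the reward average and the term $E_k(y)$ each deviate from their mean by at most $C_q\epsilon_k$ in $q$-norm. Conditioning on the next state and using (8) gives
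$$\|E_i(y_{i,t})-E_{i-1}(y_{i,t})\|_q\le\epsilon_i+\epsilon_{i-1}=3\epsilon_i.$$
So the $i$-th average deviates from its mean by at most
$$3C_q\epsilon_i/\sqrt{n_i}=3C_q\epsilon_k/\min\{i,k-i+1\}^2 .$$
The sum of all these bounds is at most $(2+\pi^2)C_q\epsilon_k\le\kappa\epsilon_k$. ∎

Let $\bar V_m:=V_m-V_m(y^\circ)$, $U:=\bar V_m-\Phi$ and $g:=(1-\eta)V_m(y^\circ)$. By (1),
$$|\bar V_m-\bar V|\le2\xi_m\le\epsilon_j/2.$$
Together with (8), this gives $|U|\le2\epsilon_k$. The Bellman equation of simulator $m$ becomes
$$U(y)+g=\max_a\big\{A(y,a)+\eta\,\mathbb E_{P_m(\cdot|y,a)}U(y')\big\}.\tag{9}$$
Therefore $A(y,a)\le g+4\epsilon_k$ for every action, and $A(y,a)\ge g-4\epsilon_k$ for a maximizing action in (9).

**Lemma 4 (Clipping).** *Fix $\hat g$ with $|\hat g-g|\le(4+2\kappa)\epsilon_k$, and let $v$ be the optimal value function of the residual MDP. Then, for all $y$,*
$$\big|2D\big(v(y)-v(y^\circ)\big)-\big(U(y)-U(y^\circ)\big)\big|\le\epsilon_j/8 .$$

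*Proof.* The choice of $u$ gives $D/2\ge4\epsilon_k+|\hat g-g|$. Hence every action has $A\le\hat g+D/2$, and every maximizing action in (9) has $A\ge\hat g-D/2$. Let $\tilde A(y,a)$ be the mean of the clipped sample $\tilde X$, and set
$$\tau:=\frac{(\kappa\epsilon_k)^q}{(D/2)^{q-1}}\le\frac{\epsilon_j}{16H}.$$

First suppose $A\ge\hat g-D/2$. Then
$$|\tilde X-X|\le(|X-A|-D/2)_+\le|X-A|^q/(D/2)^{q-1},$$
so $|\tilde A-A|\le\tau$ by Lemma 3.

Next suppose $A<\hat g-D/2$. Shift $X$ upward until its mean is $\hat g-D/2$. Clipping is monotone, so the preceding estimate gives $\tilde A\le\hat g-D/2+\tau$. For such an action,
$$\tilde A(y,a)+\eta\,\mathbb EU(y')\le\hat g-D/2+\tau+2\epsilon_k\le g-2\epsilon_k+\tau\le U(y)+g+\tau .$$

Let $\mathcal T$ be the Bellman optimality operator with mean rewards $\tilde A$ and the transitions of simulator $m$. The two cases and (9) show that $|\mathcal TU-U-g|\le\tau$ everywhere. Since $g+\eta Hg=Hg$, this is equivalent to
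$$|\mathcal T(U+Hg)-(U+Hg)|\le\tau.$$
The operator $\mathcal T$ is an $\eta$-contraction, so its fixed point is within $H\tau$ of $U+Hg$. That fixed point is $2Dv+H(\hat g-D)$. Taking the difference between $y$ and $y^\circ$ leaves an error of at most $2H\tau\le\epsilon_j/8$. ∎

**Lemma 5 (Refinement).** *Inequality (8) holds at level $j$.*

*Proof.* By Lemma 3 and Markov's inequality, $X$ is within $2\kappa\epsilon_k$ of $A$ with probability at least $3/4$. Also, $|\max_aA(y^\circ,a)-g|\le4\epsilon_k$. By (F1), the hypothesis of Lemma 4 fails with probability at most $Ke^{-R/8}$.

Conditionally on $\hat g$, the residual MDP is a fixed MDP with rewards in $[0,1]$ and independent calls. Thus both medians $\hat v$ are within $\theta$ of $v$, except with probability at most $2e^{-R/8}$. Consider
$$Z:=2D\big(\hat v(y)-\hat v(y^\circ)\big)-\big(U(y)-U(y^\circ)\big).$$
Outside these failure events, $|Z|\le\epsilon_j/8+4D\theta=\epsilon_j/4$. In all cases, $|Z|\le2DH+4\epsilon_k\le3DH$. By the choice of $R$,
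$$\|Z\|_q\le\epsilon_j/4+3DH\big((K+2)e^{-R/8}\big)^{1/q}\le3\epsilon_j/8 .$$

By (F2), each $\hat\Phi(x)$ is within $C_q\epsilon_k/\sqrt{n^*}\le\epsilon_j/16$ of $\Phi(x)$ in $q$-norm. Finally,
$$U(y)-U(y^\circ)+\Phi(y)-\Phi(y^\circ)=\bar V_m(y),$$
which is within $\epsilon_j/2$ of $\bar V(y)$. These errors sum to at most $\epsilon_j$. ∎

It remains to count the calls. One run of $E_j$ directly draws at most $W:=KR+2RN(\theta)$ samples of the form (2). For $b>2$, let
$$\Gamma_b:=\sum_{t\ge0}(t+1)^42^{(2-b)t}<\infty .$$

**Lemma 6 (Calls per level).** *Suppose $b>2$ and*
$$2(W+n^*)\,\Gamma_b\le s^b.\tag{10}$$
*For $1\le i\le j$, let $F_j(i)$ be the largest possible number of simulator calls issued directly by runs of $E_i$ during one run of $E_j$. Then $F_j(i)\le C_0W\,4^i\,2^{b(j-i)}$ for an absolute constant $C_0$.*

*Proof.* One sample (2), together with a next state, takes $1+n_0+\sum_{l=1}^kn_l$ direct calls. Since $n_l\le l^44^{k-l}$, this is at most $C_04^j$. This proves the case $i=j$. If $k<i<j$, then $F_j(i)=0$.

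Now let $i\le k$, and argue by induction on $j$. Each sample (2) directly runs $E_l$ at most $2(k-l+1)^44^{k-l}$ times. Step 4 adds at most $2n^*$ runs of $E_k$. Therefore
$$F_j(i)\le2(W+n^*)\sum_{l=i}^k(k-l+1)^44^{k-l}F_l(i)\le2(W+n^*)\,\Gamma_b\,C_0W\,4^i\,2^{b(k-i)} .$$
Condition (10) and $s^b=2^{b(j-k)}$ complete the induction. ∎

**Proof of Theorem 2.** *Finiteness.* Apply the construction to one exact simulator, with $y^\circ$ an added absorbing state of zero reward. Then $\bar V=V$. By (8) and Markov's inequality, $E_j(y_0)$ is within $2\epsilon_j$ of $V(y_0)$ with probability at least $3/4$. Whenever (10) holds, summing Lemma 6 over $i$ gives
$$N(2\epsilon_j)=O(2^{bj}).\tag{11}$$
For $q=2$ and $d=1$, condition (10) holds for all sufficiently large $b$, because $\Gamma_b$ decreases in $b$. Hence $\beta<\infty$.

*Choice of the constants.* Fix any $b>\beta$, so that $b>2$. Choose $b_0\in(\beta,b)$, and then $q\ge2$ with $b_0q/(q-1)<b$. Write $\theta_d$ for the value of $\theta$ associated with $d$. We have
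$$\theta_d/\theta_{d+1}\le4,\qquad1/\theta_d=O(s^{q/(q-1)}).$$

By the definition of $\beta$, there are arbitrarily small $x$ with $N(x)\le x^{-b_0}$. For such an $x$, choose $d$ with $\theta_{d+1}<x\le\theta_d$. Since $N$ is nonincreasing, $N(\theta_d)\le(4/\theta_d)^{b_0}$. Moreover, $R=O(\log s)$ and $n^*=O(s^2)$. Thus $W+n^*=o(s^b)$ along an unbounded sequence of values of $d$, and we fix one for which (10) holds.

All the constants now depend only on $K$, $\eta$ and $b$. Since (11) holds for every $b>\beta$, the lower limit defining $\beta$ is a limit.

*Correctness.* By (8) and (F1), with probability at least $1-\delta$, each of the $K$ final medians is within $2\epsilon_L\le\epsilon/2$ of $-\Delta_a$. The selected action is then $\epsilon$-optimal.

*Number of calls.* Level $i\le L$ uses simulator $m$ only if $\epsilon_i/4<\xi_{m-1}$. Since $\epsilon_i\ge\epsilon_L>\epsilon/8$, this requires $\xi_{m-1}>\epsilon/32$. Lemma 6 gives
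$$T_m\le C\log\frac1\delta\sum_{i\le L:\ \epsilon_i<4\xi_{m-1}}\frac1{\epsilon_i^{2}}\Big(\frac{\epsilon_i}{\epsilon}\Big)^b\le\frac C{\epsilon^2}\Big(\frac{\xi_{m-1}}\epsilon\Big)^{b-2}\log\frac1\delta ,$$
where the last step sums a geometric series, using $b>2$. ∎

### C.2 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Every call to a fidelity $m'\ge m$ costs at least $\lambda_m$. Applying Theorem 1 to the maximizing index in $\Psi_{b_-}(C\epsilon)$ gives the lower bound.

For the upper bound, fix $b>\beta$ and choose the constants of IRP for some $b'\in(\beta,b)$. By Lemma 6, one run of $E_j$ costs at most
$$C\sum_{i=1}^j\Big(\frac{\epsilon_i}{\epsilon_j}\Big)^{b'-b}\,\frac{\lambda_{m(i)}\,\epsilon_i^{\,b-2}}{\epsilon_j^{\,b}}\ \le\ C\,\Psi_b(\epsilon_j/4).\tag{12}$$
Here we used $\epsilon_j/4\le\epsilon_i/4<\xi_{m(i)-1}$ and summed the geometric factors. Take $b=b_+$ and $j=L$. The claim follows because $\Psi_b$ is nonincreasing and $\epsilon_L/4>\epsilon/32$. ∎

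**Proof of Corollary 1.** For these costs and biases, the term of index $m$ in $\Psi_b(x)$ has order $x^{-b}2^{m(\alpha+2-b)}$. For $x$ of order $\epsilon$ with $x\ge\epsilon/32$, the index ranges from $1$ to $\log_2(1/\epsilon)+O(1)$. Hence
$$\Psi_b(x)=\Theta\big(\epsilon^{-\max\{b,\,2+\alpha\}}\big).$$
Letting $b_\pm\to\beta$ in Theorem 3 gives the first claim. If $2+\alpha>\beta$, choosing $b_+<2+\alpha$ gives the second. ∎

### C.3 Proof of Theorem 4

Use the states $\bar y_a$ of Section 4.1 and the constants for which (12) holds. Initially all actions are active. In phase $j=1,2,\dots$, estimate each active action by the median of $\lceil8\log(2Kj^2/\delta)\rceil$ runs of $E_j(\bar y_a)$. Remove the actions whose estimate is more than $4\epsilon_j$ below the largest one, and stop when one action remains.

By (8), (F1) and a union bound, with probability at least $1-\delta$, every estimate in every phase $j$ is within $2\epsilon_j$ of $-\Delta_a$. On this event the optimal action is never removed. A suboptimal action $a$ is removed no later than the first phase $j_a$ with $8\epsilon_{j_a}<\Delta_a$. This phase satisfies $\epsilon_{j_a}\ge\Delta_a/16$, so $j_a\le\log_2(16H/\Delta_a)$.

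Since $\Psi_b(2x)\le2^{-b}\Psi_b(x)$, the bounds (12) sum geometrically over the phases. The cost spent on $a$ is therefore at most
$$C\,\Psi_b(\Delta_a/64)\log\frac{\log(4H/\Delta_a)}\delta .$$
The optimal action takes part in the same phases as the last action removed, so it obeys that action's bound. Summing over the actions gives the result. ∎
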